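\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Reg}{Reg}
\def\A{\mathcal{A}}
\def\MR{\mathcal{R}}
\def\E{\mathbb{E}}
\def\bg{\bar{\gamma}}
\def\Ot{\widetilde{O}}

\begin{document}

\title{Posted Pricing under an Unknown Discount Sequence:\\ Duration Determines the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who posts prices to one strategic buyer for $T$ rounds can learn the buyer's value only because the buyer discounts the future. The standard model allows any nonincreasing discount sequence $\gamma_1,\gamma_2,\ldots$, and $O(\log\log T)$ regret is attainable when the sequence decays exponentially at a known rate. However, a buyer's discounting is private and may be heavy-tailed, which leaves an \emph{open question}: what can the seller achieve against a general, unknown discount sequence? We show that the answer is governed by the \emph{duration} $\sum_t t\gamma_t/\sum_t\gamma_t$, and not by the usual horizon $\sum_t\gamma_t$. Against all buyers who are at least as impatient as a given sequence, sublinear regret is possible if and only if its duration is $o(T)$. If the sequence loses at most a constant factor when time doubles, the minimax regret equals its duration up to polylogarithmic factors. One deterministic algorithm, told nothing about the discounting, attains this rate for all summable sequences of this kind at once. The algorithm measures the buyer's discounting through choices between earlier and later free goods, and turns the measurements into the step sizes of an ascending price search.
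\end{abstract}

\section{Introduction}
Repeated posted pricing is a basic model of learning from an agent who knows that he is being learned from \citep{amin}. A seller announces a pricing algorithm and then meets the same buyer for $T$ rounds. The buyer has a private value $v\in[0,1]$. In round $t$, the seller posts a price $p_t\in[0,1]$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The buyer maximizes his expected discounted surplus $\E[\sum_{t=1}^T\gamma_ta_t(v-p_t)]$, where $\gamma=(\gamma_t)$ is a nonincreasing discount sequence. The seller is judged by the strategic regret
\begin{equation}\label{eqn:regret}
Tv-\E\left[\sum_{t=1}^Ta_tp_t\right],
\end{equation}
that is, the revenue she loses by not knowing $v$.

The difficulty of this problem is usually expressed through the horizon $T_\gamma=\sum_{t=1}^T\gamma_t$, because every algorithm has regret $\Omega(T_\gamma)$ \citep{amin}. This lower bound holds for all discount sequences. In contrast, the upper bounds we know of are for geometric discounting $\gamma_t=\lambda^{t-1}$ \citep{amin,mohri,drutsaA,hagh,zuo}, or for sequences that decay at least exponentially \citep{drutsaB}. \citet{drutsaB} points out that his condition already fails for $\gamma_t\propto1/(t(t+1))$. Such heavy tails are natural. If $\gamma_t$ is the probability that the buyer still needs the good in round $t$, then uncertainty about his own departure rate can make $\gamma_t$ decay polynomially \citep{sozou}. Moreover, the seller has no more reason to know $\gamma$ than to know $v$.

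We therefore ask \emph{which discount sequences permit learning, at what rate, and whether the seller needs to know the sequence.} The three answers are all expressed through
\begin{equation}\label{eqn:duration}
D_\gamma=\frac{\sum_{t=1}^Tt\gamma_t}{\sum_{t=1}^T\gamma_t},
\end{equation}
which we call the \emph{duration}, after the same weighted average for bonds \citep{macaulay}. For geometric discounting, $D_\gamma$ and $T_\gamma$ have the same order. For $\gamma_t=t^{-3/2}$, the horizon is bounded while the duration grows like $\sqrt T$.

\subsection{Technical Challenge}\label{sec:tc}
Existing algorithms discourage lying by postponing its reward. They delay their reaction to an answer, or penalize a rejection, until the remaining discounted weight is small compared with the weight of the round in question. Under geometric discounting, a fixed delay is enough. Under $\gamma_t=t^{-a}$ with $a>1$, the weight remaining after round $s$ falls below $\gamma_t$ only when $s$ has order $t^{a/(a-1)}$, so the delays become polynomially long.

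Not knowing $\gamma$ is a second obstacle. An unknown geometric factor can be handled by running one copy of an algorithm for each of logarithmically many guesses \citep{hagh}. A general sequence has a separate decay rate on every time scale, so covering all sequences within a constant factor takes polynomially many guesses, each of which costs revenue. Asking the buyer is not straightforward either, since he can misrepresent his discounting just as he can misrepresent his value.

\subsection{Our Solution and Contributions}
Our basic tool is a \emph{ratchet}: a sequence of probes in which every purchase permanently raises the price by a given step. If the steps shrink no faster than the buyer's weights, then his last rejection certifies an accurate estimate of $v$, with no delay between probes. To find suitable steps, we let the buyer choose between earlier and later bundles of free goods. These bundles outweigh everything that the choices later affect, so the choices reveal how fast $\gamma$ decays. We obtain the following results, in which an \emph{envelope} is an upper bound on the buyer's patience.
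\begin{itemize}
\item For every envelope $\bg$, the minimax regret is $\Omega(D_{\bg}/\log T)$, even for randomized sellers (Theorem~\ref{thm:lower}).
\item For every fixed envelope, the minimax regret is $o(T)$ if and only if $D_{\bg}=o(T)$ (Theorem~\ref{thm:sublinear}). In particular, $T_{\bg}=o(T)$ is not sufficient.
\item For every doubling envelope, the minimax regret is $D_{\bg}$ up to polylogarithmic factors. For summable envelopes, this rate is attained by one deterministic algorithm whose only input is $T$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item Neither the doubling condition nor the summability condition can simply be dropped (Theorem~\ref{thm:limits}).
\end{itemize}

\paragraph{Clarification} Several ingredients have precedents. A search that never goes below an accepted price is \emph{right-consistent} in the sense of \citet{drutsaA}, and prices that rise with each purchase are familiar from automated market makers \citep{hanson}. Parallel threads whose results are used after different delays appear in \citet{hagh}. Lists of sooner-or-later choices are a standard way to measure discount rates in experiments \citep{coller}. Our lower bound builds on the allocation monotonicity argument of \citet{myerson}. What we add is the role of the duration, the analysis of the ratchet under general weights, and a measurement that stays valid when the buyer knows it will be used against him. Our logarithmic exponents are large and have not been optimized. For geometric discounting with a known bound on the factor, the earlier algorithms depend more mildly on $T$.

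\paragraph{Organization} Section~\ref{sec:pre} fixes the model and discusses earlier work. The algorithms and guarantees are in Section~\ref{sec:main}, and their proofs are in Section~\ref{sec:ana}. Section~\ref{sec:con} lists the remaining questions.

\section{Preliminaries and Related Works}\label{sec:pre}
We state the model and our terminology, and then discuss work on strategic buyers and on unknown discounting.

\subsection{Preliminaries}
The following assumptions are in force throughout \citep{amin}.
\begin{ass}\label{ass:1}
The buyer has a private value $v\in[0,1]$ and a private discount sequence $1=\gamma_1\ge\gamma_2\ge\cdots>0$.
\end{ass}
\begin{ass}\label{ass:2}
Both parties know $T\ge2$. The seller commits to a possibly randomized algorithm $\A$ with prices in $[0,1]$. The buyer follows a strategy that maximizes $\E[\sum_{t=1}^T\gamma_ta_t(v-p_t)]$.
\end{ass}
Sequences are indexed by all positive integers, and may depend on $T$ unless we call them \emph{fixed}. Rescaling $\gamma$ does not change the buyer's behavior. We write $\Reg(\A,\gamma)$ for the supremum of \eqref{eqn:regret} over all values and all optimal strategies.

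We write $\gamma\preceq\bg$, and call $\bg$ an \emph{envelope} of $\gamma$, if $\gamma_t/\bg_t$ is nonincreasing. This means that $\gamma$ discounts every step at least as heavily as $\bg$. For geometric sequences, it is the familiar assumption of an upper bound on the discount factor. The minimax regret under an envelope is
\[
\MR_T(\bg)=\inf_{\A}\sup_{\gamma\preceq\bg}\Reg(\A,\gamma).
\]
An envelope is \emph{$\kappa$-doubling} if $\bg_t\le\kappa\bg_{2t}$ for all $t$. For example, $t^{-a}$ is $2^a$-doubling. This condition restricts only the envelope: for each $b>0$, every $\gamma$ has the $2^b$-doubling envelope defined by
\[
\frac{\bg_{t+1}}{\bg_t}=\max\left\{\frac{\gamma_{t+1}}{\gamma_t},\Big(\frac t{t+1}\Big)^b\right\}.
\]

The \emph{weight} of a set $S$ of rounds is $\gamma(S)=\sum_{t\in S}\gamma_t$. A round is \emph{passive} if its answer affects no later price. In a passive round, an optimal buyer gains $\gamma_t(v-p_t)_+$ and accepts whenever $p_t<v$. The notation $\Ot_\kappa(\cdot)$ hides a factor $C(\log_2 T)^C$, where $C$ depends only on $\kappa$.

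\subsection{Pricing against a Strategic Buyer}
Against a truthful buyer, the minimax regret is $\Theta(\log\log T)$ \citep{kl}. \citet{amin} introduce the strategic model, prove the $\Omega(T_\gamma)$ lower bound, and obtain $O(T_\gamma\sqrt T)$ regret under geometric discounting. Given an upper bound on the geometric factor, \citet{mohri} reduce the dependence on $T$ to $O(\log T\log\log T)$ by penalizing rejections, and \citet{drutsaA} reaches $O(\log\log T)$. \citet{hagh} improve the dependence on $T_\gamma$ through a general reduction based on delayed feedback. \citet{zuo} lets the seller post menus; his lower bound covers general sequences, and his upper bound is for geometric ones. Discounting bidders have also been studied in auctions with several bidders or with contexts \citep{liu,golrezaei}.

The work closest to ours on non-geometric discounting is \citet[Theorem 1]{drutsaB}. He proves $O(r\log\log T)$ regret when the seller knows an $r$ such that $\sum_{s\ge t+r}\gamma_s\le c\gamma_t$ for all $t$, with a constant $c<1$. This includes summable, decreasing, log-concave sequences. It implies $\gamma_{t+r}\le c\gamma_t$, so it excludes every polynomial tail.

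\subsection{Unknown Discounting}
For security games and demand learning, \citet{hagh} remove the need to know a geometric factor, at the cost of bounds that are multiplicative in $T_\gamma$. We are not aware of a regret bound that adapts to the shape of the sequence.

In online prediction, guarantees are transferred between discount factors by writing a slowly discounted sum as a nonnegative combination of quickly discounted ones (\citealp[Lemma 20]{kp}; see also \citealp[Lemma 2]{yang}). Our lower bounds use a time-reversed form of this identity for general sequences, stated as Lemma~\ref{lem:abel}.

\section{Main Results}\label{sec:main}
We begin with the lower bound. We then treat a known envelope, and finally remove all knowledge of the discounting.

\subsection{A Lower Bound in Terms of the Duration}
\begin{thm}\label{thm:lower}
Let $\gamma$ be any discount sequence and $m\in[T]$. Let $\gamma'_t$ be proportional to $\gamma_t-\frac12\min\{\gamma_t,\gamma_m\}$. Then $\gamma'\preceq\gamma$, and every algorithm $\A$ satisfies
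\[
\max\{\Reg(\A,\gamma),\Reg(\A,\gamma')\}\ge\frac{m^2\gamma_m}{40T_\gamma}.
\]
Consequently, $\MR_T(\gamma)\ge\dfrac{D_\gamma}{40(1+\ln T)}$.
\end{thm}

\paragraph{Remark:} The two sequences agree within a factor of two in every round. Thus even a seller who knows the discounting this accurately suffers $\Omega(\sqrt T)$ regret near $\gamma_t=t^{-3/2}$, where the $\Omega(T_\gamma)$ bound gives only a constant. The proof works for any way of breaking the buyer's ties.

\subsection{The Ratchet and Sublinear Regret under a Known Envelope}
A ratchet (Algorithm~\ref{alg:ratchet}) acts on a set of rounds called probes, which need not be consecutive. Its output is later used as a selling price, so the buyer has a reason to keep it low. The next lemma bounds how low he keeps it.

\begin{algorithm}[t]
\caption{Ratchet}\label{alg:ratchet}
\begin{algorithmic}[1]
\REQUIRE A set of probe rounds, and a step $\delta_x>0$ for each probe $x$, chosen before round $x$
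\STATE Set the level $\ell=0$
\FOR{each probe $x$ in increasing order}
\STATE Post $p_x=\min\{1,\ell+\delta_x\}$, and set $\ell=p_x$ if the buyer accepts
\ENDFOR
\STATE Output $\ell$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:ratchet}
Consider a deterministic algorithm that contains a ratchet. Suppose that, with all other answers held fixed, the answers to the probes affect no step. Suppose also that they affect prices outside the ratchet only in a set of rounds of weight at most $W$, where each price is a nondecreasing $1$-Lipschitz function of the output. For any optimal answer sequence, the output $\ell$ has the following properties.
\begin{enumerate}
\item[(a)] $\ell\le v$.
\item[(b)] Let $Q$ be an initial segment of the probes whose steps sum to at least $1$. Let $W'$ be $W$ plus the weight of the probes after $Q$. If $\ell<v$, then some $x\in Q$ satisfies
\begin{equation}\label{eqn:ratchet}
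v-\ell\le\delta_x-\sum_{y\in Q,\,y>x}\delta_y\left(1-\frac{\gamma_y/\delta_y}{\gamma_x/\delta_x}\right)+\frac{\delta_x}{\gamma_x}W'.
\end{equation}
\end{enumerate}
\end{lem}

\paragraph{Remark:} If $\gamma_x/\delta_x$ is nonincreasing along the probes, every term of the sum in \eqref{eqn:ratchet} is nonnegative. If $\delta_x=\gamma_x/\Lambda$, the last term equals $W'/\Lambda$, however late $x$ is. The weight $\Lambda$ of the whole ratchet then protects even its lightest probes. This already determines when learning is possible, with no regularity condition.

\begin{thm}\label{thm:sublinear}
For any fixed discount sequence $\bg$, the following are equivalent as $T\to\infty$:
\[
\text{(i) }\ \MR_T(\bg)=o(T),\qquad
\text{(ii) }\ D_{\bg}=o(T),\qquad
\text{(iii) }\ T\bg_T/T_{\bg}\to0.
\]
\end{thm}

\subsection{Near-Optimal Regret without Knowing the Discount Sequence}
We now choose the steps from the buyer's own answers. The algorithm has one integer parameter $B\ge1$, whose default value is $1$. Set
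\begin{equation}\label{eqn:params}
L=\lceil\log_2(T+1)\rceil,\qquad n=BL^2,\qquad M=2nL,\qquad P=4nL^5.
\end{equation}
Let $\tau=2^{j_0}$ be the smallest power of two with $\tau\ge L^2P$, so that $\tau<8BL^9$. Time is split into the epochs $E_j=\{2^j,\ldots,2^{j+1}-1\}\cap[T]$ for $0\le j<L$.

For each epoch $i$ with $j_0+2\le i<L$, we run $L$ \emph{threads} with \emph{target} $i$. Their only purpose is to set the selling price in $E_i$. A thread with target $i$ owns one \emph{window} of $P$ consecutive rounds in each of the epochs $j_0,\ldots,i-2$. All windows are disjoint and fixed in advance. They fit because there are at most $L^2$ threads and $L^2P\le\tau$.

Each thread (Algorithm~\ref{alg:thread}) runs a single ratchet, with $n$ probes per window. Between its windows $j$ and $j+1$, it performs $L^2$ \emph{tests}. Test $(j,q)$ lets the buyer receive the good for free in exactly one of two blocks:
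\begin{itemize}
\item an early block $A_{j,q}$ of $LM$ rounds, placed after the probes of window $j$;
\item a late block $Z_{j,q}$ of $(q+1)M$ rounds, placed before the probes of window $j+1$.
\end{itemize}
The blocks are disjoint. They fit into the windows because $n+L^2(L^2+L+1)M\le P$ for $L\ge2$. Choosing the early block is evidence that the weights fall by a factor of at least $q/L$ between the two groups of probes. The thread divides its step by the largest such factor, and keeps a margin of $1+1/L$.

\begin{algorithm}[t]
\caption{Thread with target $i$}\label{alg:thread}
\begin{algorithmic}[1]
\STATE Start a ratchet and set $\eta_{j_0}=1/n$
\FOR{window $j=j_0,\ldots,i-2$}
\IF{$j>j_0$}
\STATE For each $q\in[L^2]$, post $0$ throughout $Z_{j-1,q}$ if test $(j-1,q)$ was answered \emph{late}, and post $1$ there otherwise
\ENDIF
\STATE Run the next $n$ probes of the ratchet, each with step $\eta_j$
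\IF{$j<i-2$}
\FOR{$q=1,\ldots,L^2$}
\STATE Post $0$ in the first round of $A_{j,q}$. Test $(j,q)$ is answered \emph{early} if the buyer accepts, and \emph{late} otherwise
\STATE In the rest of $A_{j,q}$, post $0$ after an early answer and $1$ after a late answer
\ENDFOR
\STATE Set $r_j=\max\big(\{1\}\cup\{q/L:\text{test $(j,q)$ was answered early}\}\big)$
\STATE Set $\eta_{j+1}=(1+1/L)\,\eta_j/r_j$
\ENDIF
\STATE Post $1$ in the remaining rounds of the window
\ENDFOR
\STATE Return the output of the ratchet
\end{algorithmic}
\end{algorithm}

Decay that occurs inside a window may escape the tests. This is why each target has $L$ threads: for one of them, the envelope decays little inside the windows. The seller need not identify that thread. No output exceeds $v$, so she can take the largest. We call the resulting procedure Calibrated Ratchet (Algorithm~\ref{alg:main}).

\begin{algorithm}[t]
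\caption{Calibrated Ratchet (CR)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $T$ and $B$
\FOR{$t=1,\ldots,T$}
\IF{$t$ lies in a window}
\STATE Post the price chosen by the thread that owns the window
\ELSIF{$t\in E_i$ with $i\ge j_0+2$}
\STATE (Selling round) Post $(\ell_i-1/T)_+$, where $\ell_i$ is the largest output of a thread with target $i$
\ELSE
\STATE Post $1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, for every discount sequence $\gamma$ and every $\kappa$-doubling envelope $\bg$ of $\gamma$ with $\kappa^2\le L$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(\mathrm{CR},\gamma)\le25BL^{10}+\frac{3100}{B\bg_\tau}\sum_{t=1}^Tt\bg_t .
\]
\end{thm}

\begin{cor}\label{cor:main}
Let $\bg$ be any $\kappa$-doubling sequence.
\begin{enumerate}
\item[(a)] With $B=1$, we have $\Reg(\mathrm{CR},\gamma)=\Ot_\kappa(T_{\bg}D_{\bg})$ for every $\gamma\preceq\bg$.
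\item[(b)] With $B\in\arg\max_{m\in[T]}m\bg_m$, the regret is $\Ot_\kappa(D_{\bg})$ for every $\gamma\preceq\bg$. Hence
\[
\frac{D_{\bg}}{40(1+\ln T)}\le\MR_T(\bg)\le\Ot_\kappa(D_{\bg}).
\]
\end{enumerate}
\end{cor}

\paragraph{Remark:} In part (a), the algorithm uses neither $\bg$ nor $\kappa$. A fixed summable envelope has $T_{\bg}=O(1)$, so this one algorithm is minimax optimal, up to polylogarithmic factors, under all fixed summable doubling envelopes simultaneously. For $\bg_t=t^{-a}$, our results give
\[
\MR_T(\bg)=
\begin{cases}
\Theta(T), & 0\le a<1,\\
o(T)\text{ and }\Omega(T/\log T), & a=1,\\
T^{2-a}\text{ up to polylogarithmic factors}, & 1<a<2,\\
\text{at most polylogarithmic}, & a\ge2.
\end{cases}
\]
The regret is also polylogarithmic for the sequence $2/(t(t+1))$ singled out by \citet{drutsaB}, which is $4$-doubling and has duration $O(\log T)$.

It is natural to ask whether the doubling condition, or the tuning of $B$ in part (b), can be removed. The last theorem rules out both.

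\begin{thm}\label{thm:limits}
Let $\A$ be any algorithm.
\begin{enumerate}
\item[(a)] The sequence $\gamma=(1,T^{-2},T^{-2},\ldots)$ has $D_\gamma\le2$, but $\Reg(\A,\gamma)\ge(T-1)/12-1$.
\item[(b)] For $H\in[T]$, the sequence $\gamma^H_t=\min\{1,(H/t)^3\}$ is $8$-doubling and has duration at most $2H$. If $\Reg(\A,\gamma^1)\le R$ for some $R\ge1$, then
\[
\Reg(\A,\gamma^H)\ge\frac H8\left(\frac HR\right)^{1/4}\qquad\text{whenever } 81R\le H\le T^{4/5}.
\]
\end{enumerate}
\end{thm}

\section{Analysis}\label{sec:ana}
We prove the theorems in order, and the two lemmas at the end. In the upper bounds we assume $v>0$, since otherwise the regret is nonpositive. Our algorithms are deterministic, so it suffices to consider a single optimal answer sequence.

\subsection{Proof of Theorem~\ref{thm:lower}}
For a buyer with value $v$ and a given strategy, write $x_t=\E[a_t]$ and $u_t=\E[a_t(v-p_t)]$. The regret equals
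\begin{equation}\label{eqn:split}
v\sum_{t=1}^T(1-x_t)+\sum_{t=1}^Tu_t.
\end{equation}
A single $u_t$ can be negative, because the buyer may overpay now to obtain better prices later. The following lemma controls this.

\begin{lem}\label{lem:abel}
Suppose the strategy is optimal for $(\gamma,v)$. If $\beta_t/\gamma_t$ is nonnegative and nondecreasing, then $\sum_{t=1}^T\beta_tu_t\ge0$.
\end{lem}

Take $\beta_t=1$. By \eqref{eqn:split}, any optimal strategy under which the regret is at most $R$ satisfies
\begin{equation}\label{eqn:two}
0\le\sum_{t=1}^Tu_t\le R,\qquad\sum_{t=1}^T(1-x_t)\le\frac Rv.
\end{equation}

Define
\[
\mu_t=\tfrac12\min\{\gamma_t,\gamma_m\},\qquad\theta=\tfrac12\gamma_m,\qquad S=\sum_{t=1}^T\mu_t,
\]
so that $\mu_t\le\theta$ and $m\theta\le S\le T_\gamma/2$. We work with the unnormalized sequence $\gamma'=\gamma-\mu$, which is positive and nonincreasing. The ratio $\mu_t/\gamma_t$ is nondecreasing. Therefore $\gamma'\preceq\gamma$, and $\mu_t/\gamma'_t$ is nondecreasing as well.

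Let $R$ be the larger of the two regrets. Let $U(v)$ and $U'(v)$ be the optimal utilities under $\gamma$ and $\gamma'$. Set
\[
N=\left\lceil\frac{2T_\gamma}S\right\rceil\le\frac{5T_\gamma}{2S},\qquad\epsilon=\frac1{2N},\qquad v_k=\frac12+k\epsilon\quad(0\le k\le N).
\]
Fix an optimal strategy for each buyer, and let $X_k=\sum_t\gamma'_tx_t$ under the strategy of $(\gamma',v_k)$. For each $k<N$, we consider three imitations.

First, $(\gamma,v_{k+1})$ can imitate $(\gamma',v_k)$. The imitated strategy has $\sum_t\mu_tu_t\ge0$ by Lemma~\ref{lem:abel}, and $\sum_t\mu_tx_t\ge S-2\theta R$ by \eqref{eqn:two}. Hence
\begin{equation}\label{eqn:im1}
U(v_{k+1})\ge\sum_{t=1}^T(\gamma'_t+\mu_t)(u_t+\epsilon x_t)\ge U'(v_k)+\epsilon X_k+\epsilon(S-2\theta R).
\end{equation}
Second, $(\gamma',v_{k+1})$ can imitate $(\gamma,v_{k+1})$. The sequence $\beta_t=\theta-\mu_t$ is nonnegative and nondecreasing. By Lemma~\ref{lem:abel} and \eqref{eqn:two}, the imitated strategy has $\sum_t\mu_tu_t\le\theta\sum_tu_t\le\theta R$. Hence
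\begin{equation}\label{eqn:im2}
U'(v_{k+1})\ge U(v_{k+1})-\theta R.
\end{equation}
Third, $(\gamma',v_k)$ can imitate $(\gamma',v_{k+1})$, which gives
\begin{equation}\label{eqn:im3}
U'(v_k)\ge U'(v_{k+1})-\epsilon X_{k+1}.
\end{equation}
Adding \eqref{eqn:im1}--\eqref{eqn:im3} and dividing by $\epsilon$, we get
\[
X_{k+1}-X_k\ge S-(2+2N)\theta R\ge S-4N\theta R.
\]
Since $X_N-X_0\le T_\gamma$, summing over $k$ yields $S-4N\theta R\le T_\gamma/N\le S/2$. Therefore
\[
R\ge\frac S{8N\theta}\ge\frac{S^2}{20\theta T_\gamma}\ge\frac{m^2\gamma_m}{40T_\gamma}.
\]
The last claim follows from $\sum_{t=1}^Tt\gamma_t\le(1+\ln T)\max_{m\in[T]}m^2\gamma_m$.

\subsection{Proof of Theorem~\ref{thm:sublinear}}
Write $\Gamma_m=\sum_{t\le m}\bg_t$. Theorem~\ref{thm:lower} with $m=T$ shows that (i) implies (iii). Conditions (ii) and (iii) are equivalent because
\[
\frac{T^2\bg_T}{2\Gamma_T}\le D_{\bg}\le\sum_{t=1}^T\frac{t\bg_t}{\Gamma_t}.
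\]

Now assume (iii). Fix an integer $k\ge2$, let $T\ge k^2$, and set $m=\lceil T/k\rceil\ge k$. The seller runs a ratchet on rounds $1,\ldots,m$ with steps
\[
\delta_t=\frac{\min\{\bg_t,\bg_k\}}\Lambda,\qquad\Lambda=\sum_{t=1}^m\min\{\bg_t,\bg_k\}\ge\max\{k\bg_k,\ \bg_k\Gamma_m\},
\]
and afterwards posts $(\ell-1/T)_+$.

Let $\gamma\preceq\bg$. The ratio $\gamma_t/\delta_t=\Lambda(\gamma_t/\bg_t)\max\{1,\bg_t/\bg_k\}$ is nonincreasing, and the rounds after $m$ have weight at most $W=T\gamma_m$. Lemma~\ref{lem:ratchet} with $Q=[m]$ gives
\[
0\le v-\ell\le\frac1k+\frac{\delta_m}{\gamma_m}T\gamma_m\le\frac1k+\frac k{\bg_k}\cdot\frac{m\bg_m}{\Gamma_m}.
\]
By (iii), the last term tends to $0$ as $T\to\infty$, uniformly in $\gamma$ and $v$. The rounds after $m$ are passive and priced below $v$, so the buyer accepts them. The regret is thus at most $m+1+T(v-\ell)$. It follows that $\limsup_T\MR_T(\bg)/T\le2/k$ for every $k$, which proves (i).

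\subsection{Proof of Theorem~\ref{thm:main}}
The only answers that affect later prices are those to probes and to the first rounds of early blocks. The prices in the two blocks of a test depend only on the answer to that test. The steps of a thread depend only on its own tests. Outside the ratchet, the probes of a thread with target $i$ affect only the selling price in $E_i$, which is a nondecreasing $1$-Lipschitz function of the thread's output. Thus Lemma~\ref{lem:ratchet} applies to each thread with $W=\gamma(E_i)$.

By part (a) of that lemma, $\ell_i\le v$. Every selling price is therefore below $v$ and is accepted. Fewer than $4\tau$ rounds precede epoch $j_0+2$, and the windows contain at most $L\tau$ rounds. Since $(L+4)\tau+1\le25BL^{10}$, the regret is at most
\begin{equation}\label{eqn:decomp}
25BL^{10}+\sum_{i=j_0+2}^{L-1}2^i(v-\ell_i).
\end{equation}
Fix a target $i$, and write $W=\gamma(E_i)$ and $z=2^{i-1}$. All windows of the threads with target $i$ end before round $z$. We bound $v-\ell_i$ in four steps.

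\paragraph{Step 1: choosing a thread.} For a thread with target $i$, let $s_j$ and $e_j$ be the first and last rounds of its window $j$, and consider the product $\prod_j\bg_{s_j}/\bg_{e_j}$. The windows of the $L$ threads are disjoint subintervals of $[1,2^L]$, so these $L$ products multiply to at most $\bg_1/\bg_{2^L}\le\kappa^L$. Hence some thread satisfies
\begin{equation}\label{eqn:good}
\prod_{j=j_0}^{i-2}\frac{\bg_{s_j}}{\bg_{e_j}}\le\kappa.
\end{equation}
We analyze this thread, whose output is $\ell\le\ell_i$. Let $f_j$ and $g_j$ be the first and last probes of its window $j$.

Call window $j$ \emph{heavy} if $nL\gamma_{f_j}\ge W$. The heavy windows form an initial segment. Let $h$ be the last heavy window, or $h=j_0$ if none is heavy. The thread has at most $nL$ probes, so its probes after window $h$ have total weight at most $W$.

\paragraph{Step 2: the tests before window $h$ are accurate.} We show that, for $j_0\le j<h$,
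\begin{equation}\label{eqn:tests}
r_j\le\frac{\gamma_{g_j}}{\gamma_{f_{j+1}}}
\qquad\text{and}\qquad
\frac{\bg_{e_j}}{\bg_{s_{j+1}}}\le\left(1+\frac3L\right)r_j.
\end{equation}
Fix a test $(j,q)$. From its two blocks, the buyer gains $v\gamma(A_{j,q})$ after an early answer and $v\gamma(Z_{j,q})$ after a late answer. Consider the following deviation. He reverses his answer to this test and rejects all probes of the thread after window $j$. He answers passive rounds optimally and changes nothing else.

Outside the two blocks, the deviation affects only those later probes and the selling rounds of $E_i$. In each such round, his undiscounted surplus was at most $v$ and is now at least $0$. Since window $j+1$ is heavy, his loss there is at most
\[
v\,(nL\gamma_{f_{j+1}}+W)\le vM\gamma_{f_{j+1}}.
\]
By optimality, the weight of the chosen block is at least the weight of the other block minus $M\gamma_{f_{j+1}}$.

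Recall that $A_{j,q}\subseteq(g_j,e_j]$ and $Z_{j,q}\subseteq[s_{j+1},f_{j+1})$. An early answer implies
\[
LM\gamma_{g_j}\ge\gamma(A_{j,q})\ge\gamma(Z_{j,q})-M\gamma_{f_{j+1}}\ge qM\gamma_{f_{j+1}}.
\]
Together with $\gamma_{g_j}\ge\gamma_{f_{j+1}}$, this proves the first inequality in \eqref{eqn:tests}. A late answer implies
\[
(q+1)M\gamma_{s_{j+1}}\ge\gamma(Z_{j,q})\ge\gamma(A_{j,q})-M\gamma_{f_{j+1}}\ge LM\gamma_{e_j}-M\gamma_{s_{j+1}}.
\]
Since $\gamma\preceq\bg$, a late answer therefore gives
\begin{equation}\label{eqn:late}
\frac{\bg_{e_j}}{\bg_{s_{j+1}}}\le\frac{\gamma_{e_j}}{\gamma_{s_{j+1}}}\le\frac{q+2}L.
\end{equation}
If $r_j<L$, then the test with $q=Lr_j+1$ exists and was answered late. In that case, \eqref{eqn:late} bounds the ratio by $r_j+3/L\le(1+3/L)r_j$. If $r_j=L$, then $s_{j+1}\le4e_j$ gives $\bg_{e_j}/\bg_{s_{j+1}}\le\kappa^2\le r_j$. This proves the second inequality in \eqref{eqn:tests}.

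\paragraph{Step 3: the steps follow the envelope.} For $j_0\le k\le h$, the second inequality in \eqref{eqn:tests} yields
\[
\eta_k=\frac1n\prod_{j=j_0}^{k-1}\frac{1+1/L}{r_j}
\le\frac{\mathrm e^4}n\prod_{j=j_0}^{k-1}\frac{\bg_{s_{j+1}}}{\bg_{e_j}}
=\frac{\mathrm e^4}n\cdot\frac{\bg_{e_k}}{\bg_{s_{j_0}}}\prod_{j=j_0}^k\frac{\bg_{s_j}}{\bg_{e_j}},
\]
where we used $(1+1/L)^L(1+3/L)^L\le\mathrm e^4$. We have $\bg_{s_{j_0}}\ge\bg_{2\tau}\ge\bg_\tau/\kappa$. Combining this with \eqref{eqn:good}, we obtain
\begin{equation}\label{eqn:steps}
\eta_k\le c\,\bg_{e_k},\qquad\text{where } c=\frac{\mathrm e^4\kappa^2}{n\bg_\tau}.
\end{equation}
The ratio $\bg_t/\gamma_t$ is nondecreasing, so every probe $x$ in a window $k\le h$ satisfies
\begin{equation}\label{eqn:ratio}
\frac{\delta_x}{\gamma_x}\le c\,\frac{\bg_x}{\gamma_x}\le c\,\frac{\bg_z}{\gamma_z}.
\end{equation}

We also need a bound on $\eta_h$. If $h=i-2$, then $e_h\ge z/2$ and so $\bg_{e_h}\le\kappa\bg_z$. Otherwise, window $h+1$ exists and is not heavy. Since $f_{h+1}\le4e_h$, we then have
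\[
\bg_{e_h}\le\kappa^2\bg_{f_{h+1}}\le\kappa^2\gamma_{f_{h+1}}\frac{\bg_z}{\gamma_z}\le\frac{\kappa^2W}{nL}\cdot\frac{\bg_z}{\gamma_z}\le W\frac{\bg_z}{\gamma_z}.
\]
In both cases, \eqref{eqn:steps} gives
\begin{equation}\label{eqn:laststep}
\eta_h\le c\,\bg_z\left(\kappa+\frac W{\gamma_z}\right).
\end{equation}

\paragraph{Step 4: the output is close to $v$.} Suppose $\ell<v$. We apply Lemma~\ref{lem:ratchet}(b), taking $Q$ to be the probes of windows $j_0,\ldots,h$. The steps of the first window already sum to $1$, and $W'\le2W$ by Step~1.

Within a window, $\gamma_y/\delta_y$ is nonincreasing. For $j<h$, the first inequality in \eqref{eqn:tests} gives
\[
\frac{\gamma_{f_{j+1}}}{\eta_{j+1}}\le\frac L{L+1}\cdot\frac{\gamma_{g_j}}{\eta_j}.
\]
Thus all terms of the sum in \eqref{eqn:ratchet} are nonnegative. If the probe $x$ in \eqref{eqn:ratchet} lies in a window $j<h$, then the $n$ probes of window $j+1$ contribute at least
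\[
\frac{n\eta_{j+1}}{L+1}=\frac{n\eta_j}{Lr_j}\ge\eta_j=\delta_x
\]
to that sum, because $r_j\le L$ and $n\ge L^2$. If $x$ lies in window $h$, then $\delta_x=\eta_h$. Either way, $v-\ell\le\eta_h+2W\delta_x/\gamma_x$. By \eqref{eqn:ratio} and \eqref{eqn:laststep},
\begin{equation}\label{eqn:error}
v-\ell_i\le c\,\bg_z\left(\kappa+\frac{3W}{\gamma_z}\right).
\end{equation}
This bound also holds trivially when $\ell=v$.

It remains to sum over the targets. Since $W\le2z\gamma_z$ and $\kappa\le z$, \eqref{eqn:error} implies
\[
2^i(v-\ell_i)\le14c\,z^2\bg_z\le56c\sum_{z/2<t\le z}t\bg_t.
\]
The intervals $(z/2,z]$ are disjoint for different targets and lie in $[T]$. Moreover, $56c\le3100/(B\bg_\tau)$, because $\kappa^2\le L$ and $n=BL^2$. Substituting into \eqref{eqn:decomp} proves the theorem.

\subsection{Proof of Corollary~\ref{cor:main}}
If $\kappa^2>L$, then $T<2^{\kappa^2}$, and the upper bounds are trivial because $T_{\bg},D_{\bg}\ge1$. Otherwise, $\tau<8BL^9$ and the doubling condition give $\bg_\tau\ge(16L^9)^{-\log_2\kappa}\,\bg_B$. Since also $\sum_{t=1}^Tt\bg_t\ge B^2\bg_B/2$ for $B\in[T]$, Theorem~\ref{thm:main} yields
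\[
\Reg(\mathrm{CR},\gamma)=\Ot_\kappa\left(\frac{\sum_{t=1}^Tt\bg_t}{B\bg_B}\right)=\Ot_\kappa\left(\frac{T_{\bg}}{B\bg_B}\,D_{\bg}\right).
\]
Setting $B=1$ proves (a). For the choice in (b), we have $\bg_t\le B\bg_B/t$ for all $t\in[T]$, so $T_{\bg}\le(1+\ln T)B\bg_B$. The lower bound is Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:limits}}
\paragraph{Part (a).} We have $D_\gamma\le\sum_{t=1}^Tt\gamma_t\le2$. Fix deterministic optimal strategies for the values $\frac12,\frac34,1$, and condition on the first price. For rounds $2,\ldots,T$, let $\rho(v)$, $\sigma(v)$ and $\nu(v)$ denote the conditional expectations of the regret, the undiscounted surplus and the number of rejections. The weights are constant on these rounds, so each buyer maximizes $\sigma$ given his first answer, almost surely. In particular $\sigma(v)\ge0$, and $\rho(v)=v\nu(v)+\sigma(v)\ge0$.

Two of the values, say $v<v'$, give the same first answer. The buyer with value $v'$ can imitate the other from round $2$ on, so
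\[
\rho(v')\ge\sigma(v')\ge\tfrac14\big(T-1-\nu(v)\big)\ge\tfrac14(T-1)-\tfrac12\rho(v).
\]
The three conditional regrets therefore sum to at least $(T-1)/4$. We average over the first price and note that round $1$ contributes at least $-1$ to each regret. This proves the claim.

\paragraph{Part (b).} Write $\gamma=\gamma^H$. Comparison with integrals gives $H\le T_\gamma\le3H/2$ and $\sum_tt\gamma_t\le2H^2$, so $D_\gamma\le2H$. The doubling property is immediate.

Let $\epsilon=\sqrt{R/H}$, and let $x_t,u_t$ refer to an optimal strategy of the buyer $(\gamma^1,\epsilon)$. The ratio $\gamma_t/\gamma^1_t=\min\{t,H\}^3$ is nondecreasing, so $\sum_t\gamma_tu_t\ge0$ by Lemma~\ref{lem:abel}. By \eqref{eqn:two}, imitating this strategy gives the buyer $(\gamma,1)$ a utility of
\[
\sum_{t=1}^T\gamma_t\big(u_t+(1-\epsilon)x_t\big)\ge(1-\epsilon)\left(T_\gamma-\frac R\epsilon\right)\ge T_\gamma-\frac52\sqrt{RH}.
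\]
Let $y_t=\E[a_tp_t]\in[0,1]$ under an optimal strategy of $(\gamma,1)$. His utility is at most $T_\gamma-\sum_t\gamma_ty_t$, and hence $\sum_t\gamma_ty_t\le\frac52\sqrt{RH}$.

Set $m=\lfloor\frac13H(H/R)^{1/4}\rfloor$. The conditions on $H$ give $H\le m\le T$ and $m\ge\frac14H(H/R)^{1/4}$. The regret is then at least
\[
\sum_{t=1}^m(1-y_t)\ge m-\frac{5\sqrt{RH}}{2\gamma_m}=m\left(1-\frac{5\sqrt{RH}\,m^2}{2H^3}\right)\ge\frac{13}{18}m\ge\frac H8\left(\frac HR\right)^{1/4}.
\]

\subsection{Proof of Lemma~\ref{lem:ratchet}}
\paragraph{Part (a).} If $\ell>v$, the buyer accepts some probe at a price above $v$. Let $x$ be the first such probe. All later probes also have prices above $v$. Rejecting $x$ and all later probes strictly increases his utility from the probes. It also lowers the output, so no price outside the ratchet rises. This contradicts optimality.

\paragraph{Part (b).} Let $\ell_Q\le\ell$ be the level after the probes in $Q$. Since $\ell_Q<v\le1$, each accepted probe in $Q$ raises the level by its full step. The steps in $Q$ sum to at least $1$, so some probe in $Q$ is rejected. Let $x$ be the last one, and let $\ell^-$ be the level just before it. Then
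\begin{equation}\label{eqn:level}
\ell_Q=\ell^-+\sum_{y\in Q,\,y>x}\delta_y.
\end{equation}
Suppose the buyer accepts $x$ and changes no other answer. In round $x$, his utility changes by at least $\gamma_x(v-\ell^--\delta_x)$. The map $w\mapsto\min\{1,w+\delta\}$ is nondecreasing and $1$-Lipschitz, so the later probe prices and the output each rise by at most $\delta_x$. The same holds for the affected prices outside the ratchet. Optimality therefore requires
\[
\gamma_x(v-\ell^--\delta_x)\le\delta_x\Big(\sum_{y\in Q,\,y>x}\gamma_y+W'\Big).
\]
Dividing by $\gamma_x$ and using \eqref{eqn:level} gives \eqref{eqn:ratchet} with $\ell_Q$ in place of $\ell$. The claim follows from $\ell\ge\ell_Q$.

\subsection{Proof of Lemma~\ref{lem:abel}}
Let $U_t=\sum_{s=t}^T\gamma_su_s$. The buyer could follow his strategy before round $t$ and reject everything from round $t$ on. Optimality thus gives $U_t\ge0$ for every $t$. Put $b_t=\beta_t/\gamma_t$ and $b_0=0$. Summation by parts gives
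\[
\sum_{t=1}^T\beta_tu_t=\sum_{t=1}^T(b_t-b_{t-1})U_t\ge0.
\]

\section{Conclusion}\label{sec:con}
We considered repeated posted pricing when the buyer's whole discount sequence is private. The duration of the envelope decides whether sublinear regret is possible, and for doubling envelopes it gives the minimax regret up to polylogarithmic factors. For fixed summable doubling envelopes, the seller reaches this rate with no prior information, by measuring the discounting and setting the steps of a ratchet accordingly. We leave three questions open: the exact logarithmic factors, a version that does not know $T$, and the best trade-off between envelopes with very different horizons, which Theorem~\ref{thm:limits}(b) shows to be polynomial.

\end{document}
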